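# THE APPROXIMATION THRESHOLD AND THE DUALITY GAP OF SEMI-INFINITE TRUSS DESIGN PROBLEMS WITH VANISHING AND PERMANENT STRESS CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum-volume design of an elastic truss of one material under loads that depend linearly on a parameter in a compact set $T$ spanning $\mathbb R^k$. The stress constraint of a bar vanishes when the bar is removed, except on a prescribed set of permanent bars. For every fixed $T$, we prove that the worst duality gap and the threshold of polynomial-time approximability both equal the Banach-Mazur distance $d(T)$ from $\operatorname{co}(T\cup-T)$ to the Euclidean ball. Every larger factor is achievable, and every smaller factor is NP-hard, even for trusses in the plane. For $k$ load cases, the threshold is $\sqrt k$. If no bar is permanent, the threshold for approximating the optimal value again equals the worst duality gap. It exceeds 1 unless $\operatorname{co}(T\cup-T)$ is an ellipsoid, and it lies between $\sqrt{k/8}$ and $\sqrt k$ for $k$ load cases.

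**Keywords.** Banach-Mazur distance; Duality gap; Hardness of approximation; Semi-infinite programming; Truss topology design; Vanishing constraints.

## 1. INTRODUCTION

Achtziger and Kanzow [1] introduced programs with vanishing constraints to model stress-constrained truss design, where a bar must obey its stress limit only if it is present. Stationarity conditions were developed in [1, 2], and Wolfe and Mond-Weir duals in [3, 4]. Tung [5] extended both theories to nonsmooth semi-infinite problems. The strong duality results of [5] concern duals built from a primal solution, and they assume generalized convexity, which the bilinear equilibrium equation of a truss usually lacks. They leave open how well any dual can bound the problem that motivated the subject.

For one load, that problem reduces to a linear program [6]. For several loads, it has singular optima [7], and it has been treated by relaxation [8], branch-and-bound [9] and local methods [10]. Uncertain loads were considered in [11, 12]. NP-hardness is known when the cross-sections come from a discrete catalogue [13]. To the best of our knowledge, the approximability of the problem with continuous cross-sections has not been determined, even for two loads.

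In this paper, we fix a compact load set $T$ spanning $\mathbb R^k$ and put $F=\operatorname{co}(T\cup-T)$. All bars are of one material, with equal limits in tension and compression. There are no size, compliance or buckling constraints. As in the general model of [5], ordinary semi-infinite constraints may accompany the vanishing ones: the stress limits of some *permanent* bars never vanish. We prove the following.

- The worst ratio between the primal value and the value of a natural convex dual is the Banach-Mazur distance $d(T)$ from $F$ to the Euclidean ball. A design within $d(T)+\varepsilon$ of the optimum can be found in polynomial time. Approximation within any factor below $d(T)$ is NP-hard, even for plane trusses with boundedly many permanent bars.
- Without permanent bars, the threshold for approximating the optimal value is the corresponding worst ratio $\gamma_0(T)$. It equals 1 exactly for ellipsoids. It lies between $d(T)$ and a fixed multiple of a fixed positive power of $d(T)$, and it exceeds $1.24$ for two load cases. We do not determine its exact value in general.
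- Unless NP = coNP, no dual with short, efficiently checkable solutions has a smaller worst ratio in either setting.

The main contribution is the hardness theorem. The upper bound rests on the classical optimality criterion for a sum of compliances, which is also familiar in experimental design [14, 15]. The idea of converting a gap instance into a reduction comes from constraint satisfaction, notably from Raghavendra [16], whose theorem assumes the Unique Games Conjecture. Our reduction is different and starts from the Hamiltonian path problem.

Section 2 presents the model and some lemmas. Section 3 treats optimality conditions, and Section 4 treats duality. Section 5 proves the approximation threshold.

## 2. PRELIMINARIES

We write $\langle\cdot,\cdot\rangle$, $|\cdot|$ and $\mathbb B$ for the Euclidean inner product, norm and closed unit ball, and $e_j$ for the unit vectors. For matrices, $\langle U,Y\rangle=\operatorname{tr}(U^\top Y)$. Throughout, $T$ is a compact set spanning $\mathbb R^k$, and

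$$F:=\operatorname{co}(T\cup-T),\qquad \|r\|:=\max_{t\in T}|\langle r,t\rangle|=\max_{t\in F}\langle r,t\rangle .$$

The number $d(T)$ is the least $d\ge1$ such that $d^{-1}\mathcal E\subseteq F\subseteq\mathcal E$ for some ellipsoid $\mathcal E$ centered at 0. If $F$ is the unit ball of $\ell_p^k$, then $d(T)=k^{|1/2-1/p|}$; see [17]. The case of $k$ *load cases* is $T=\{e_1,\dots,e_k\}$, where $d(T)=\sqrt k$.

**Lemma 2.1.** (Ader [18]; see [19, Theorem 1.2]) *Let $d=d(T)$ and $d^{-1}\mathbb B\subseteq F\subseteq\mathbb B$. There are finitely many Euclidean unit vectors $y_i\in F$ and $z_j\in d\,\partial F$, and positive weights with $\sum\alpha_i=\sum\beta_j=1$, such that $\sum\alpha_iy_iy_i^\top=\sum\beta_jz_jz_j^\top$.*

Here $\|z_j\|=1/d$, because a hyperplane supporting $F$ at $z_j/d$ also supports $d^{-1}\mathbb B$.

**Lemma 2.2.** [20] *There are absolute constants $C,\kappa>0$ such that, if every subspace of $(\mathbb R^k,\|\cdot\|)$ is the range of a projection of norm at most $\lambda$, then $d(T)\le C\lambda^\kappa$.*

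An *instance* consists of nonzero vectors $b_1,\dots,b_l\in\mathbb R^n$, called bars, a nonzero matrix $\Phi\in\mathbb R^{n\times k}$ with columns in their span, and a set $J\subseteq I_l:=\{1,\dots,l\}$ of permanent bars. It is *rational* if the $b_i$ and $\Phi$ are rational. With $K(x):=\sum_ix_ib_ib_i^\top$, we consider the following problem (P) in $(x,U)\in\mathbb R^l\times\mathbb R^{n\times k}$:

$$\begin{aligned}\min\quad&\textstyle\sum_ix_i\\ \text{s.t.}\quad&|\langle b_i,Ut\rangle|-1\le0,\quad t\in T,\ i\in J,\\&K(x)U-\Phi=0,\\&x_i\ge0,\quad x_i\big(\|U^\top b_i\|-1\big)\le0,\quad i\in I_l.\end{aligned}$$

This is the problem of [5] with one objective, $H_i=x_i$ and $G_i=\|U^\top b_i\|-1$. The variable $x_i$ is the volume of bar $i$. Under the load $\Phi t$, the displacement is $Ut$ and the stress in bar $i$ is $\langle b_i,Ut\rangle$. Young's modulus and the stress limit are normalized to 1. Taking all $x_i$ equal and large shows that (P) is feasible. Its value is denoted by $v(\mathrm P)$.

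An instance is *plane* if it comes from a truss in $\mathbb R^2$, in the following sense. Each node is free, is fixed, or slides horizontally, and $\mathbb R^n$ is the space of admissible nodal displacements $u$. Each bar joins two nodes $A\ne B$, and its vector $b$ is given by

$$\langle b,u\rangle=\frac{\langle B-A,\,u(B)-u(A)\rangle}{|B-A|^2}.\tag{2.1}$$

As usual in ground structures, bars may cross without being joined.

For invertible $Q$, replacing $(T,\Phi,U)$ by $(Q^{-1}T,\Phi Q,UQ)$ gives an equivalent problem with the same bars. So we may assume, when convenient, that $d(T)^{-1}\mathbb B\subseteq F\subseteq\mathbb B$, that is,

$$\|r\|\le|r|\le d(T)\|r\|,\qquad r\in\mathbb R^k.\tag{2.2}$$

**Definition 2.1.**

(i) A *force field* is a family $r_1,\dots,r_l\in\mathbb R^k$ with $\sum b_ir_i^\top=\Phi$. Its *cost* is $\sum\|r_i\|$. The least cost is denoted by $L$.

(ii) A force field is *determinate* if the bars with $r_i\neq0$ or $i\in J$ are linearly independent.

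(iii) For $\eta\ge0$, an *$\eta$-design* consists of $x\in\mathbb R^l_+$, vectors $\sigma_i\in\mathbb R^k$ and a matrix $U$ such that $\sum x_ib_i\sigma_i^\top=\Phi$ and
$$\|\sigma_i\|\le1,\quad\|\sigma_i-U^\top b_i\|\le\eta\qquad\text{whenever }x_i>0\text{ or }i\in J.$$
Its *volume* is $\sum x_i$.

The 0-designs correspond to the feasible points of (P).

**Lemma 2.3.**

*(i) If $(x,U)$ is feasible, then $r_i=x_iU^\top b_i$ is a force field with $\|r_i\|\le x_i$. Hence $L\le v(\mathrm P)$.*

*(ii) The cost of a determinate force field is at least $v(\mathrm P)$.*

*(iii) $L=\max\{\langle Y,\Phi\rangle\mid Y^\top b_i\in F,\ i\in I_l\}$.*

*Proof.* Part (i) is immediate. For (ii), put $x_i=\|r_i\|$. By independence, there is $U$ with $U^\top b_i=r_i/\|r_i\|$ when $r_i\ne0$ and $U^\top b_i=0$ for the remaining $i\in J$. Then $(x,U)$ is feasible. Part (iii) is the Hahn-Banach formula for a quotient norm, since $F$ is the unit ball of the norm dual to $\|\cdot\|$. □

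**Lemma 2.4.** *Let instances $(b^\nu,\Phi^\nu,J)$ converge to an instance $(b,\Phi,J)$, with $\operatorname{rank}(b_i^\nu)_{i\in S}=\operatorname{rank}(b_i)_{i\in S}$ for all $\nu$ and all $S\subseteq I_l$. Suppose that they have $\eta_\nu$-designs of volume at most $c_\nu$, where $\eta_\nu\to0$ and $c_\nu\to c$. Then the limit instance has a feasible point of volume at most $c$. In particular, $v(\mathrm P)$ is attained.*

*Proof.* Let $(x^\nu,\sigma^\nu,U^\nu)$ be the designs. Along a subsequence, $S=\{i\mid x_i^\nu>0\}\cup J$ is constant, $x^\nu\to x$, and $\sigma_i^\nu\to\sigma_i$ for $i\in S$. Let $B^\nu$ and $\Sigma^\nu$ be the matrices with rows $b_i^\nu$ and $\sigma_i^\nu$, $i\in S$, and let $B,\Sigma$ be their limits.

Since the rank is constant, the orthogonal projections $\Pi^\nu$ onto the ranges of $B^\nu$ converge to the orthogonal projection onto the range of $B$. Moreover,
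$$(I-\Pi^\nu)\Sigma^\nu=(I-\Pi^\nu)(\Sigma^\nu-B^\nu U^\nu)\to0.$$
Thus $\Sigma=BU$ for some $U$, and $(x,U)$ is feasible. □

## 3. KARUSH-KUHN-TUCKER OPTIMALITY CONDITIONS

We use the following version of Michell's criterion [21].

**Definition 3.1.** A feasible point $(x,U)$ is a *Michell point* if there is $Y\in\mathbb R^{n\times k}$ such that $Y^\top b_i\in F$ for all $i$, and $\langle Y^\top b_i,U^\top b_i\rangle=1$ whenever $x_i>0$.

Such a point is strong stationary in the sense of [5, Definition 2.4], with $\lambda^g=0$, $\lambda^h=-Y$, $\lambda_i^G=x_i$ and $\lambda_i^H=1-\langle Y^\top b_i,U^\top b_i\rangle$.

**Proposition 3.1.** *Every Michell point is globally optimal and has volume $L$. Conversely, if $v(\mathrm P)=L$, then every optimal solution is a Michell point.*

*Proof.* If $(x,U)$ is feasible and $Y^\top b_i\in F$ for all $i$, then
$$\langle Y,\Phi\rangle=\sum x_i\langle Y^\top b_i,U^\top b_i\rangle\le\sum x_i.$$
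Equality holds exactly under the last condition of Definition 3.1. Both assertions now follow from Lemma 2.3 (i) and (iii). □

**Proposition 3.2.** *If $F$ is an ellipsoid, then every instance has a Michell point with $\|U^\top b_i\|\le1$ for all $i$.*

*Proof.* We may assume $F=\mathbb B$. Take a force field $r$ of least cost and a maximizer $Y$ in Lemma 2.3 (iii). Since $\sum|r_i|=\sum\langle Y^\top b_i,r_i\rangle$ and $|Y^\top b_i|\le1$, we have $r_i=|r_i|Y^\top b_i$. So $x_i=|r_i|$ and $U=Y$ have the required properties. □

The converse is in the spirit of the characterizations of inner product spaces by Fermat-Weber problems; compare [22].

**Proposition 3.3.** *If $F$ is not an ellipsoid, then some instance with rational bars and $J=\emptyset$ has $v(\mathrm P)>L$, and hence has no Michell point.*

*Proof.* Call $(p,f)$ a norming pair if $\|p\|=1$, $f\in F$ and $\langle p,f\rangle=1$. Every $p$ with $\|p\|=1$ and every $f\in\partial F$ occurs in such a pair. We claim that there are norming pairs $(p_i,f_i)$ and weights $w_i>0$ with

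$$\sum w_if_i=0,\qquad\sum w_ip_i\ne0.\tag{3.1}$$

Otherwise, since norming pairs may be negated, every linear relation among the $f$'s would hold among the corresponding $p$'s. Some matrix $M$ would then satisfy $p=Mf$ for all norming pairs. Thus $\langle Mf,f\rangle=1$ on $\partial F$, and $F$ would be an ellipsoid.

Necessarily $k\ge2$, so the unit ball of $\|\cdot\|$ has linearly independent extreme points $p',p''$. Append norming pairs $\pm(p',f')$ and $\pm(p'',f'')$ with weights 1. This preserves (3.1). Let $l$ be the total number of pairs, and define bars in $\mathbb R^{l-1}$ and loads by

$$b_i=e_i\ \ (i<l),\qquad b_l=-\sum_{i<l}\frac{w_i}{w_l}e_i,\qquad\Phi=\sum w_ib_ip_i^\top .$$

Up to scaling, the only relation among the bars is $\sum w_ib_i=0$. So the force fields are $r_i=w_i(p_i-q)$ with $q\in\mathbb R^k$.

Over the original pairs, $\sum w_i\|p_i-q\|\ge\sum w_i\langle p_i-q,f_i\rangle=\sum w_i$. Also $\|p'-q\|+\|p'+q\|\ge2$, and by extremality equality forces $q\in\mathbb Rp'$. The same holds for $p''$. Hence $q=0$ gives the only force field of least cost, and $L=\sum_{i=1}^lw_i$.

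By Lemma 2.3 (i), a feasible point of volume $L$ would have $x_i=w_i$ and $U^\top b_i=p_i$. Then $\sum w_ip_i=U^\top\sum w_ib_i=0$, contrary to (3.1). Since $v(\mathrm P)$ is attained, $v(\mathrm P)>\sum w_i$.

Finally, replace the weights by nearby rational ones. No subfamily of bars changes its rank, so $v(\mathrm P)>\sum w_i$ persists by Lemma 2.4. The choice $q=0$ still gives $L\le\sum w_i$. □

## 4. DUALITY

We associate with (P) the convex problem

$$(\mathrm D):\qquad\max\ \langle Y,\Phi\rangle\quad\text{s.t.}\quad Y^\top b_i\in F,\ i\in I_l .$$

It does not depend on a feasible point of (P). For $J=\emptyset$, it is the Lagrangian dual obtained by dualizing the equilibrium equation and keeping the vanishing constraints. For $k$ load cases, it is the dual of the linear program of plastic design. By Lemma 2.3, $v(\mathrm D)=L>0$.

Let $\gamma(T)$ be the supremum of $v(\mathrm P)/v(\mathrm D)$ over all rational instances. Let $\gamma_0(T)$ be the supremum over those with $J=\emptyset$.

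**Proposition 4.1.** *(Weak Duality) Every instance satisfies $v(\mathrm D)\le v(\mathrm P)\le d(T)\,v(\mathrm D)$.*

*Proof.* The first inequality is Lemma 2.3 (i). Assume (2.2) and apply Proposition 3.2 to the load set $\mathbb B$. The resulting point is also feasible for $T$. Its volume is the minimum of $\sum|r_i|$ over all force fields, which is at most $d(T)L$. □

**Lemma 4.1.** *Let $\rho>0$, and let an instance with rational bars satisfy $v(\mathrm P)>\rho\,v(\mathrm D)$. Then there are $r_i^*\in\mathbb Q^k$ and rationals $a>\sum\|r_i^*\|$ and $\eta\in(0,1]$ such that the instance with the same bars, the same $J$ and loads $\sum b_ir_i^{*\top}$ has no $\eta$-design of volume at most $\rho a$.*

*Proof.* Choose a rational $a$ with $v(\mathrm D)<a<v(\mathrm P)/\rho$. Let rational families $r^*$ tend to a force field of least cost, let $\eta\to0$, and apply Lemma 2.4. □

In particular, $\gamma(T)$ and $\gamma_0(T)$ are unchanged if only the bars are required to be rational. Both are therefore invariant under linear changes of $T$.

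### 4.1. Problems with permanent bars.

**Proposition 4.2.** *One has $\gamma(T)=d(T)$.*

*Proof.* By Proposition 4.1, it suffices to prove $\gamma(T)\ge d:=d(T)$. Assume (2.2), take the decomposition of Lemma 2.1, and call its common value $A$. Let $Z$ be the matrix with rows $z_1,\dots,z_n$, and put

$$\Phi_0=\operatorname{diag}(\beta)Z,\qquad p_i^0=\Phi_0A^+y_i,$$

where $A^+$ is the pseudoinverse. Then $Z^\top\Phi_0=A$ and $\operatorname{tr}A=1$. All $y_i$ and $z_j$ lie in the range of $A$, so

$$\sum\alpha_ip_i^0y_i^\top=\Phi_0,\qquad Z^\top p_i^0=y_i .$$

Choose rational $p_i$ close to $p_i^0$. Consider the instance with ordinary bars $e_1,\dots,e_n$, permanent bars $p_i$, and $\Phi=\sum\alpha_ip_iy_i^\top$. Let $(x,U)$ be feasible, and let $b$ range over all bars. The permanent constraints give

$$\sum_bx_b|U^\top b|^2=\langle U,\Phi\rangle=\sum\alpha_i\langle U^\top p_i,y_i\rangle\le1 .$$

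By the Cauchy-Schwarz inequality,

$$\langle Z,\Phi\rangle=\sum_bx_b\langle U^\top b,Z^\top b\rangle\le\Big(\sum_bx_b\Big)^{1/2}\max_b|Z^\top b| .$$

As $p_i\to p_i^0$, both $\langle Z,\Phi\rangle$ and $\max_b|Z^\top b|$ tend to 1. Hence $\liminf v(\mathrm P)\ge1$. On the other hand, the force field that uses only the bars $e_j$ gives
$$v(\mathrm D)\le\sum_j\|\Phi^\top e_j\|\to\sum_j\beta_j\|z_j\|=1/d.\qquad\square$$

### 4.2. Problems without permanent bars.

**Proposition 4.3.** *(Strong Duality) If $F$ is an ellipsoid, then $v(\mathrm P)=v(\mathrm D)$ for every instance. Otherwise, $\gamma_0(T)>1$.*

*Proof.* Combine Propositions 4.1 and 3.3 with Lemma 4.1. □

**Proposition 4.4.** *Every subspace $E$ of $(\mathbb R^k,\|\cdot\|)$ is the range of a projection of norm at most $\gamma_0:=\gamma_0(T)$.*

*Proof.* First let $E$ be the range of $\Psi^\top$, where $\Psi\in\mathbb Q^{n\times k}$ has rank $n\ge1$. Given $\varepsilon>0$, choose finitely many rational $t_i\in F$ with $F\subseteq(1+\varepsilon)\operatorname{co}\{\pm t_i\}$. Take the nonzero vectors $b_i=\Psi t_i$ as bars. They span $\mathbb R^n$. Put $J=\emptyset$ and $\Phi=M\Psi$, where $M\ne0$ is any $n\times n$ matrix.

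Let $(x,U)$ be feasible and $r_i=x_iU^\top b_i$. If $\Psi t=0$, then
$$\sum x_i\langle b_i,Ut\rangle^2=\langle Ut,\Phi t\rangle=0,$$
so $\langle r_i,t\rangle=0$ for all $i$. Hence $r_i=\Psi^\top q_i$ for some $q_i$, and equilibrium becomes $\sum b_iq_i^\top=M$. Taking traces gives $\operatorname{tr}M=\sum\langle t_i,r_i\rangle\le\sum x_i$. Consequently,

$$\langle I,M\rangle\le v(\mathrm P)\le\gamma_0\max\{\langle Y\Psi^\top,M\rangle\mid Y^\top\Psi t_i\in F\text{ for all }i\}.$$

The admissible $Y$ form a compact convex set that does not depend on $M$. By separation, one of them satisfies $\gamma_0Y\Psi^\top=I$. Then $\Pi=\gamma_0\Psi^\top Y$ is a projection onto $E$. Since $\Pi^\top t_i\in\gamma_0F$ for all $i$, its norm is at most $(1+\varepsilon)\gamma_0$.

For general $E$, approximate it by rational subspaces, let $\varepsilon\to0$, and take a convergent subsequence of the projections. □

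**Corollary 4.1.** *One has $(d(T)/C)^{1/\kappa}\le\gamma_0(T)\le d(T)$. If $F$ is the unit ball of $\ell_p^k$, where $1\le p\le\infty$, then $\gamma_0(T)\ge d(T)/\sqrt8$.*

*Proof.* The first assertion follows from Lemma 2.2 and Propositions 4.1 and 4.4.

For the second, we use Sobczyk's subspace [23]. We may assume $k\ge2$. Let $\omega=|1/2-1/p|$, and let $s$ be the power of two with $k/2<s\le k$. Let $O$ be the symmetric Sylvester-Hadamard matrix of order $s$, divided by $\sqrt s$ and padded with zeros to size $k$. The subspace $E=\{r\mid Or=r\}$ has dimension $s/2$. Any projection $\Pi$ onto $E$ satisfies $O\Pi=\Pi$, so

$$\frac s2=\operatorname{tr}(O\Pi)=\sum_{i\le s}\langle\Pi e_i,Oe_i\rangle=\sum_{i\le s}\langle\Pi Oe_i,e_i\rangle .$$

Apply Hölder's inequality to the first sum if $p\ge2$ and to the second if $p\le2$. This gives $s/2\le s^{1-\omega}\|\Pi\|$. Thus $\gamma_0(T)\ge s^\omega/2\ge k^\omega/\sqrt8$. □

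**Example 4.1.** Let $T=\{e_1,e_2\}$, $b_1=e_1$, $b_2=e_2$, $b_3=e_1+e_2$, $\Phi=I$ and $J=\emptyset$. Up to coordinates, this is the classical three-bar truss [24]. The force field $(\frac12,-\frac12),(-\frac12,\frac12),(\frac12,\frac12)$ shows that $v(\mathrm D)\le3/2$.

Let $(x,U)$ be feasible. If $x_1=0$ or $x_2=0$, the only force field on the other two bars costs 2. Otherwise, put $m=(x_1+x_2)/2$. The constraints of bars 1 and 2 give
$$m+x_3\le\det K(x)\le m^2+2mx_3 .$$
Hence $s:=2m-1>0$ and $x_3\ge(1-s^2)/(4s)$. The volume is then at least $1+\frac{3s}4+\frac1{4s}\ge1+\frac{\sqrt3}2$. Therefore $\gamma_0(T)\ge(2+\sqrt3)/3>1.24$. Adding zero loads gives the same bound for any $k\ge2$ load cases.

## 5. THE APPROXIMATION THRESHOLD

In this section, $T$ is fixed and the input is a rational instance. To *approximate $v(\mathrm P)$ within $\rho\ge1$* means to compute a rational $c$ with $c\le v(\mathrm P)\le\rho c$.

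**Theorem 5.1.**

*(i) For every $\rho>d(T)$, a feasible point of volume at most $\rho\,v(\mathrm D)$ can be computed in polynomial time.*

*(ii) For every $1\le\rho<d(T)$, it is NP-hard to approximate $v(\mathrm P)$ within $\rho$. This holds for plane instances in which $|J|$ is bounded in terms of $T$ and $\rho$.*

*(iii) For instances with $J=\emptyset$, one can approximate $v(\mathrm P)$ in polynomial time within every $\rho>\gamma_0(T)$. For every $1\le\rho<\gamma_0(T)$, this is NP-hard, even for plane instances.*

### 5.1. The algorithms.

*Proof of Theorem 5.1 (i).* Fix $d'\in(d(T),\rho)$. After a fixed rational change of coordinates, $\|r\|\le|r|\le d'\|r\|$. After deleting redundant equilibrium equations, we may assume that the bars span $\mathbb R^n$.

For $x>0$, put $U=K(x)^{-1}\Phi$, $\sigma_i=U^\top b_i$, $\tau_i=b_i^\top K(x)^{-1}b_i\in[0,1/x_i]$, and

$$\chi(x)=\langle U,\Phi\rangle=\sum x_i|\sigma_i|^2,\qquad\psi(x)=\chi(x)+\sum x_i .$$

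The Sherman-Morrison formula gives

$$\psi(x+se_i)-\psi(x)=s\Big(1-\frac{|\sigma_i|^2}{1+s\tau_i}\Big),\qquad s>-x_i.\tag{5.1}$$

Let $r$ be a force field of least cost, and put $W=\sum|r_i|\le d'v(\mathrm D)$. Then

$$\chi(x)=\sum\langle\sigma_i,r_i\rangle\le W\max_i|\sigma_i| .\tag{5.2}$$

At $x=\mathbf 1=(1,\dots,1)$, this gives $W_0:=\chi(\mathbf 1)^{1/2}\le W$.

Fix a rational $\mu\in(0,1)$ and compute a rational $\delta\in[\mu W_0/(2l),\,\mu W_0/l]$. Start at $x=\delta\mathbf 1$. Change one coordinate by $\pm\mu\delta$ whenever this keeps $x\ge\delta\mathbf 1$ and lowers $\psi$ by at least $\mu^2\delta$. The number of steps is at most
$$\frac{\psi(\delta\mathbf 1)}{\mu^2\delta}\le\frac l{\mu^2}+\frac{4l^2}{\mu^4},$$
and all numbers involved have polynomial size.

At termination, (5.1) yields $|\sigma_i|\le1+\mu$ for all $i$, and $|\sigma_i|\ge1-\mu$ whenever $x_i>\delta$. Thus $((1+\mu)x,\,U/(1+\mu))$ is feasible. By (5.2),

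$$\sum x_i\le l\delta+\frac{\chi(x)}{(1-\mu)^2}\le\Big(\mu+\frac{1+\mu}{(1-\mu)^2}\Big)d'\,v(\mathrm D).$$

A sufficiently small fixed $\mu$ proves the assertion. □

For the first assertion of (iii), fix a symmetric rational polytope $F'$ with $F'\subseteq F\subseteq(\rho/\gamma_0(T))F'$. Replacing $F$ by $F'$ turns (D) into a linear program. Its value $c$ satisfies $c\le v(\mathrm P)\le\gamma_0(T)v(\mathrm D)\le\rho c$.

### 5.2. Realization by plane trusses.

We simulate each bar by one long bar attached to a very small linkage. The linkage is a funicular polygon of graphic statics.

**Lemma 5.1.** *Given a rational instance $\mathcal I$ and a rational $\theta>0$, one can construct in polynomial time a rational plane instance $\mathcal I'$ with the following properties.*

*(i) A force field of $\mathcal I$ of cost $c$ gives one of $\mathcal I'$ of cost at most $(1+\theta)c$. If the former is determinate, so is the latter.*

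*(ii) A feasible point of $\mathcal I'$ gives a $\theta$-design of $\mathcal I$ of no larger volume.*

*(iii) $\mathcal I'$ has $\sum_{i\in J}(2s_i+1)$ permanent bars, where $s_i$ is the number of nonzero entries of $b_i$.*

*Proof.* *Step 1: the geometry.* Put $M_p=(p,0)$ for $p=1,\dots,n$. Fix $i$. Let $\beta_1,\dots,\beta_s$ be the nonzero entries of $b_i$, in positions $p_1<\dots<p_s$. Put $p_0=0$, $\bar\beta=\sum|\beta_j|$, $C_0=(1,i)$ and $R_0=((4n(l+1)+1)\bar\beta,\,0)$. For $j=1,\dots,s$, define

$$C_j=C_{j-1}+(p_j-p_{j-1})\frac{R_{j-1}}{(R_{j-1})_1},\qquad N_j=-\beta_j(C_j-M_{p_j}),\qquad R_j=R_{j-1}+N_j .$$

Then $C_j=(p_j+1,y_j)$ for some $y_j$, and $N_j=-\beta_j(1,y_j)$.

By induction, $|y_j-i|\le1/4$. Indeed, if this holds up to $j$, then $(R_j)_1\ge4n(l+1)\bar\beta$ and $|(R_j)_2|\le(l+1)\bar\beta$. So $R_0,\dots,R_j$ have slopes at most $1/(4n)$ in absolute value, and $|y_{j+1}-i|\le p_{j+1}/(4n)\le1/4$.

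It follows that different $i$ give different points $C_j$, and that $C_j-C_{j-1}$ and $C_j-M_{p_j}$ are not parallel. The pair $(y_j,(R_j)_2)$ is the image of the preceding pair under an explicit rational $2\times2$ matrix of polynomial size. Hence all coordinates have polynomial size.

*Step 2: the truss.* Let $\delta>0$ be rational. The nodes $\delta M_p$ slide horizontally, with displacements $u_p$, and carry the loads $\Phi t$. No other node is loaded. The $i$-th linkage has free nodes $\delta C_1,\dots,\delta C_s$ and fixed nodes $\delta C_0$ and $D=\delta C_s+R_s/|R_s|^2$.

Its long bar joins $\delta C_s$ to $D$. Its $2s$ short bars join each $\delta C_j$, $j\ge1$, to $\delta C_{j-1}$ and to $\delta M_{p_j}$. These bars are all permanent if $i\in J$, and none is permanent otherwise. This gives (iii).

Let $u^j$ be the displacement of $\delta C_j$, so that $u^0=0$. Telescoping gives

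$$-\langle R_s,u^s\rangle+\sum_{j=1}^s\langle R_{j-1},u^j-u^{j-1}\rangle+\sum_{j=1}^s\langle N_j,u^j-(u_{p_j},0)\rangle=\sum_{j=1}^s\beta_ju_{p_j}.$$

By (2.1), the first term is the stress in the long bar. Each other term on the left is the stress in a short bar, multiplied by $\delta\langle R_{j-1},C_j-C_{j-1}\rangle$ or by $\delta\langle N_j,C_j-M_{p_j}\rangle$. Denote the vector of the long bar by $g_{i0}$ and those of the short bars by $g_{ij}$, $1\le j\le 2s$. For a small enough $\delta$ of polynomial size, we obtain, for all $i$,

$$g_{i0}+\sum_{j\ge1}\theta_{ij}g_{ij}=(b_i,0),\qquad\sum_{j\ge1}|\theta_{ij}|\le\theta .\tag{5.3}$$

We also take $\delta$ so small that no point $D$ coincides with a scaled node. Points $D$ that coincide with each other are identified.

*Step 3: the correspondence.* Restrict the short bars of linkage $i$ to the $2s$ coordinates of its free nodes. They form a block triangular matrix whose $2\times2$ diagonal blocks are invertible by Step 1. By (5.3), equilibrium at these nodes is therefore equivalent to $r_{ij}=\theta_{ij}r_{i0}$ for all $j\ge1$. The remaining equations then read $\sum b_ir_{i0}^\top=\Phi$. The same computation with zero load shows that linearly independent bars give linkages whose bars are jointly independent. This proves (i).

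Let $(x',U')$ be feasible for $\mathcal I'$, with forces $r_{ij}=x'_{ij}U'^\top g_{ij}$. Let $U$ consist of the first $n$ rows of $U'$, and put $\sigma_i=U'^\top g_{i0}$. Put $x_i=x'_{i0}$ if $r_{i0}\ne0$, and $x_i=0$ otherwise. Then $\sum x_ib_i\sigma_i^\top=\Phi$.

If $x_i>0$, the long bar and every short bar with $\theta_{ij}\ne0$ carry nonzero forces, so their stress constraints apply. If $i\in J$, these constraints apply by construction. In both cases $\|\sigma_i\|\le1$, and (5.3) gives $\|\sigma_i-U^\top b_i\|\le\theta$. This proves (ii). □

### 5.3. The reduction.

We attach a nearly weightless copy of a digraph to each bar of an instance with a large duality gap. Keeping only a Hamiltonian path in each copy makes the structure determinate and closes the gap. If there is no such path, every light design keeps a cycle in each copy, and these cycles restore the original problem.

*Proof of the hardness assertions in Theorem 5.1.* Let $\rho<d(T)=\gamma(T)$ in case (ii), and $\rho<\gamma_0(T)$ in case (iii). Lemma 4.1 provides a rational instance $\mathcal I=(b,\Phi,J)$, a rational force field $r^*$, and rationals $a>\sum\|r_i^*\|$ and $\eta\in(0,1]$ such that

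$$\mathcal I\text{ has no }\eta\text{-design of volume at most }\rho a.\tag{5.4}$$

In case (iii), $J=\emptyset$. Fix $h\in\mathbb Q^k$ with $\|h\|>(\rho+1)a$, and positive rationals $\varepsilon_0\le\eta/4$ and $\theta\le\eta/2$ with

$$(1+\theta)\Big(\sum\|r_i^*\|+l\varepsilon_0\|h\|\Big)\le a.\tag{5.5}$$

All these data depend only on $T$ and $\rho$.

Let $\Gamma$ be a loopless digraph on $\{1,\dots,m\}$, where $m\ge3$. It is NP-complete to decide whether $\Gamma$ has a directed Hamiltonian path from 1 to $m$; see [25]. We may assume that $(1,m)$ and $(m,1)$ are arcs, since no such path uses them. Put $\varepsilon=\varepsilon_0/m$.

Enlarge $\mathbb R^n$ by new coordinates with unit vectors $c_i$ and $w_{ip}$, where $i\in I_l$ and $1\le p\le m$. The instance $\mathcal I_\Gamma$ has the bars

$$\hat b_i=b_i+c_i,\qquad\hat b_{ipq}=\varepsilon^{-1}(w_{iq}-w_{ip}+c_i),$$

where $i\in I_l$ and $(p,q)$ ranges over the arcs. Only the bars $\hat b_i$ with $i\in J$ are permanent. The loads are

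$$\hat\Phi=\Phi+\sum_ic_ir_i^{*\top}+\sum_i\big(w_{im}-w_{i1}+(m-1)c_i\big)h^\top .$$

Write the forces in the two kinds of bars as $r_i$ and $\varepsilon z_{ipq}$. They form a force field exactly when $\sum b_ir_i^\top=\Phi$ and, for every $i$,

$$\sum_{(p,q)}(w_{iq}-w_{ip})z_{ipq}^\top=(w_{im}-w_{i1})h^\top,\tag{5.6}$$

$$r_i-r_i^*=(m-1)h-\sum_{(p,q)}z_{ipq}.\tag{5.7}$$

One solution is $r=r^*$, $z_{i1m}=mh/2$ and $z_{im1}=(m-2)h/2$, with all other $z_{ipq}$ equal to zero. So $\mathcal I_\Gamma$ is an instance. Let $\mathcal I'_\Gamma$ be its plane realization from Lemma 5.1. It is computed in polynomial time and has at most $|J|(2n+3)$ permanent bars.

*Case 1. $\Gamma$ has a Hamiltonian path from 1 to $m$.* Put $r=r^*$, and put $z_{ipq}=h$ on the path and $z_{ipq}=0$ elsewhere. The path has $m-1$ arcs, so (5.6) and (5.7) hold.

The bars $\hat b_i$ and the bars of the paths are linearly independent. Indeed, in any linear relation, the coordinates $w_{ip}$ force the coefficients of the path bars to vanish, and the coordinates $c_i$ then force the others to vanish. So the force field is determinate. Its cost is at most $\sum\|r_i^*\|+l\varepsilon_0\|h\|$. By (5.5), Lemma 5.1 (i) and Lemma 2.3 (ii), the optimal value of $\mathcal I'_\Gamma$ is at most $a$.

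*Case 2. $\Gamma$ has no such path.* Suppose that the optimal value of $\mathcal I'_\Gamma$ is at most $\rho a$. By Lemmas 2.4 and 5.1 (ii), $\mathcal I_\Gamma$ has a $\theta$-design $(x,\sigma,\hat U)$ of volume at most $\rho a$. Its forces $r_i=x_i\sigma_i$ and $\varepsilon z_{ipq}=x_{ipq}\sigma_{ipq}$ satisfy (5.6) and (5.7), and

$$\|r_i-r_i^*\|\le\rho a+a<\|h\|.\tag{5.8}$$

Fix $i$, and let $E_i$ be the set of arcs with $x_{ipq}>0$. We claim that the undirected multigraph underlying $E_i$ has a cycle with different numbers of forward and backward arcs.

If not, there is an integer function $\pi$ on the vertices with $\pi(q)-\pi(p)=1$ for all $(p,q)\in E_i$. Pairing (5.6) with $\pi$ gives $\sum z_{ipq}=(\pi(m)-\pi(1))h$. By (5.7), $r_i-r_i^*$ is an integer multiple of $h$, and by (5.8) it is zero. Therefore $\pi(m)-\pi(1)=m-1$.

Since $h\ne0$, equation (5.6) also shows that 1 and $m$ are joined by a simple undirected path in $E_i$. This path has at most $m-1$ arcs, and $\pi$ changes by $\pm1$ along each. So it has exactly $m-1$ arcs, all traversed forward. It is thus a directed Hamiltonian path, a contradiction. The claim is proved.

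The signed sum of the bars $\hat b_{ipq}$ around the cycle is a nonzero integer multiple of $c_i/\varepsilon$. The cycle has at most $m$ arcs, and each satisfies $\|\hat U^\top\hat b_{ipq}\|\le1+\theta\le2$. Hence

$$\|\hat U^\top c_i\|\le2m\varepsilon\le\eta/2 .$$

Let $U$ consist of the first $n$ rows of $\hat U$. Whenever $x_i>0$ or $i\in J$, we have $\|\sigma_i\|\le1$ and

$$\|\sigma_i-U^\top b_i\|\le\|\sigma_i-\hat U^\top\hat b_i\|+\|\hat U^\top c_i\|\le\eta .$$

Also $\sum x_ib_i\sigma_i^\top=\Phi$. So $\mathcal I$ has an $\eta$-design of volume at most $\rho a$, contrary to (5.4). The optimal value of $\mathcal I'_\Gamma$ therefore exceeds $\rho a$.

An approximation $c$ within $\rho$ satisfies $c\le a$ in Case 1 and $c>a$ in Case 2. It thus decides the Hamiltonian path problem. □

Theorem 5.1, Proposition 4.3, Corollary 4.1 and Example 4.1 give the following.

**Corollary 5.1.** *Assume $\mathrm P\ne\mathrm{NP}$.*

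*(i) The optimal value can be approximated in polynomial time within every factor $\rho>1$ if and only if $F$ is an ellipsoid. This remains true for plane instances without permanent bars.*

*(ii) For $k\ge2$ load cases, the infimum of the factors achievable in polynomial time is $\sqrt k$. Without permanent bars, it lies between $\max\{(2+\sqrt3)/3,\sqrt{k/8}\}$ and $\sqrt k$.*

Finally, no efficiently checkable dual, convex or not, is likely to improve the worst gap of (D).

**Corollary 5.2.** *Consider a polynomial-time test that accepts a rational instance, a rational $c$ and a certificate only if $c\le v(\mathrm P)$. Suppose that, for every rational plane instance, it accepts some $c\ge v(\mathrm P)/\rho$ with a certificate, both of polynomial size. If $1\le\rho<d(T)$, then $\mathrm{NP}=\mathrm{coNP}$. The same holds for the instances with $J=\emptyset$ if $1\le\rho<\gamma_0(T)$.*

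*Proof.* For $\mathcal I'_\Gamma$, an accepted $c>a$ with a polynomial-size certificate exists exactly in Case 2. So the complement of an NP-complete problem belongs to NP. □
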